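# One Code for Every Law of Prediction Error: Order-Optimal In-Order Delay With Long Packets and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-order delivery over an erasure path with feedback delay $d$, at a gap $\epsilon$ from capacity. Suppose that the errors in predicting the number of packets received per round trip are i.i.d. with an arbitrary law $F$, and that losses are uniformly placed within each round trip. Suppose also that the load is bounded away from 0 and 1, and the conditional mean capacity away from 0. We show that the least mean delay has the order of the queueing delay under instantaneous feedback plus $K_F(\epsilon)$ round trips, where $K_F$ is the mean absorption time of an explicit one-dimensional chain. The bounds hold up to an additive $O(d)$ and constant factors independent of $F$, $d$ and $\epsilon$, and the upper bound evaluates the queueing term at half the gap. The lower bound covers all codes and all packet lengths. The upper bound is attained by one layered Reed–Solomon code that does not know $F$ and uses packets of $O(\epsilon^{-1}\log d)$ bits. For i.i.d. erasures and $\epsilon\le c/\sqrt d$ the optimal delay is $\Theta(d+1/\epsilon)$. In contrast, at $\epsilon=1/d$ every scheduler that chooses between information packets and streaming-code parities has delay $\Omega(d^{3/2}/\sqrt{\log d})$.

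## I. Introduction

A sender on a long path commits $d$ packets before it learns the fate of the first. Too little redundancy among them stalls the receiver for a round trip, and too much wastes capacity. Garrido, Leith and Agüero [1] treated this as a scheduling problem and controlled a prediction of the receiver's queue. They attributed the resulting trade-off between rate and delay to prediction errors, and suggested that it is fundamental. Their bounds concern one family of policies, however, and limit a queue length rather than the delay. The underlying question remains: given how well the losses can be predicted, what is the least in-order delay of any code?

In this paper we answer it, up to constant factors, for every distribution of the prediction error. Let $D^*$ be the least mean delay over all codes and packet lengths. Let $\bar Q(\eta)$ be the mean backlog under instantaneous feedback when the load is raised by $\eta$. If the errors are i.i.d. with law $F$ and losses are uniformly placed within each round trip, then

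$$c\,\big[\bar Q(0)+dK_F(\epsilon)\big]\;\le\;D^*+d\;\le\;C\,\big[\bar Q(\epsilon/2)+dK_F(\epsilon)\big].$$

The constants depend only on a parameter $\rho$ that keeps the load and the conditional mean capacity away from degenerate values. When round trips are i.i.d., the two sides have the same order. The code behind the upper bound is the same for every $F$.

Evaluating $K_F$ gives the following.

- On a memoryless path a constant number of round trips, beyond queueing, suffices at every load. The decision problem of [1], even if solved exactly, can be worse by a factor of order $\sqrt{d/\log d}$.
- If the errors are uniform with relative size $\delta\le1/8$ and $\epsilon\ge1/d$, the count is of order $1+\ln(1/\epsilon)/\ln(1/\delta)$. The upper bound extends to dependent errors of that size.
- Mean-square error does not determine the count. Errors with the same order of variance can cost $O(1)$ or $\Omega(\log\log(1/\epsilon))$ round trips.

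The code divides each packet into lanes and gives the oldest data to the most cautious lanes. Data that survives a round occupies fewer lanes in the next, so protecting it more heavily costs little. The lower bound shows that no code shrinks its old data much faster without wasting capacity.

The upper bound needs packets that can be divided, although not very long ones: $d=100$ and $\epsilon=0.05$ require 840 bits. We do not determine the optimum for shorter packets, or resolve delays well below one round trip.

## II. Related Work

The streaming code scheduled in [1] is due to Karzand *et al.* [2]. Cloud *et al.* [3] analyse the in-order delay of generation-based coding with delayed retransmissions. Cohen *et al.* [4] give an adaptive sliding-window code, and remark that an exact description of the trade-off may be intractable. Joshi *et al.* [5] study an in-order delay exponent under block-wise feedback, with optimality results for restricted classes of codes. Sahai [6] studies error exponents as the deadline grows. None of these works determines the least mean in-order delay over all codes.

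Our lanes are an instance of priority encoding transmission, due to Albanese *et al.* [7]. Taubman and Thie [8] combined it with retransmission of the symbols missing from each layer, in order to reduce video distortion. Our "retired" symbols correspond to the "seen" packets of Sundararajan *et al.* [9].

For fading channels with delayed state information, Popovski [10] proposed backtrack retransmission. Trillingsgaard and Popovski [11] proved its optimality for average decoding time within a class of protocols, under a condition on the fading law. A related trade-off between overshoot and number of stages appears in multistage sampling [12].

What is new here is the quantity $K_F$, a lane profile that attains it uniformly in $F$, and the matching lower bound. Lemma 4 is a pointwise form of the subset entropy inequality that underlies the converse in [7].

## III. Preliminaries

### A. Paths and Codes

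Time is slotted. Information packets arrive according to i.i.d. Bernoulli($\lambda$) variables $A_t$, and carry independent uniform $b$-bit payloads. We set $X_t=1$ if slot $t$ is erased and $X_t=0$ otherwise. Arrivals, payloads and erasures are mutually independent.

In slot $t$ a *code* sends any $b$-bit function of the payloads and arrival times so far, of $X_1,\dots,X_{t-d}$, and of randomness shared with the receiver. Arrival times are known to the receiver, as they would be from packet headers. A packet is *delivered* once its payload and all earlier ones are determined with certainty.

Let $U_t$ be the number of packets that have arrived but are undelivered at the end of slot $t$. Following Little's law, the mean delay is

$$D=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t\le T}E\,U_t .$$

We write $D^*$ for its infimum over all $b$ and all codes. Our benchmark is the queue

$$Q^\eta_t=[Q^\eta_{t-1}+A_t+\eta-(1-X_t)]^+,\qquad Q_0^\eta=0,$$

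with $\bar Q(\eta)=\limsup_T T^{-1}\sum_{t\le T}EQ^\eta_t$. For $\eta=0$ this is the backlog of ARQ with instantaneous feedback.

### B. Prediction Errors

Group the slots into *frames* of $d\ge2$ slots. Let $N_i$ be the number of packets received in frame $i$, and let $\mathcal H_i$ be the erasure history through frame $i$. At the start of frame $i$ the sender knows $\mathcal H_{i-2}$. Nothing sent in frame $i$ can depend on the erasures within that frame.

Throughout we fix $\rho>0$ and assume

$$\rho\le\lambda\le1-\rho,\qquad E[N_i\mid\mathcal H_{i-2}]\ge2\rho d. \tag{1}$$

The positive constants $c,C$ depend only on $\rho$ and may change from line to line. We write $\asymp$ for equality up to such constants. Except in Section IV, we assume $EN_i=\theta d$ for all $i$ and put $\epsilon=\theta-\lambda>0$.

A *predictor* is any sequence of integers $M_i\in[0,d]$ with $M_i$ determined by $\mathcal H_{i-2}$. Its error is $Z_i=N_i-M_i$.

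**Assumption 1.** Each $Z_i$ has law $F$ and is independent of $\mathcal H_{i-2}$.

**Assumption 2.** Each $Z_i$ has law $F$ and is independent of $\mathcal H_{i-1}$. Given $\mathcal H_{i-1}$ and $N_i$, the received slots form a uniformly random $N_i$-subset of the frame.

Assumption 2 implies Assumption 1. It holds for i.i.d. erasures and for i.i.d. block fading, and it also allows the counts $N_i$ to be strongly dependent. Assumption 1 places no condition on where in a frame the losses fall.

### C. Counting Round Trips

Let Assumption 1 hold and let $Z\sim F$. For $v>0$ define

$$\Psi(m)=E(Z-m)^+,\qquad \beta(v)=\min\{m\in\mathbb Z:\ v\Psi(m)\le d\},\qquad \phi(v,z)=\frac{(\beta(v)-z)^+}{d}.$$

Using independent draws $Z'_j\sim F$, run the chain

$$v_0=1/\epsilon,\qquad v_{j+1}=v_j\,\phi(v_j,Z'_{j+1}). \tag{2}$$

Then $K(\epsilon)=K_F(\epsilon)$ is the expected first $j$ with $v_j\le1$.

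To interpret this, suppose that a fraction $\epsilon v$ of a frame of old data is outstanding. We code it for $M_i+m$ receptions. Receptions beyond that number are wasted, at a mean cost of order $\epsilon v\Psi(m)$. The budget is $\epsilon d$ per frame, so $\beta(v)$ is the most cautious margin we can afford. A fraction of order $\phi(v,Z)$ of the data then survives the round.

The function $\phi$ is nondecreasing in $v$. Since $\beta(v)\le\max Z$, while $M_i+Z\in[0,d]$ and $M_i+EZ\ge2\rho d$, we have

$$0\le\phi(v,Z)\le1,\qquad E\phi(v,Z)\le1-2\rho. \tag{3}$$

**Lemma 1.** *Let $0<a\le1$.*

*(i) $K$ is nonincreasing, and $K(a\epsilon)\le K(\epsilon)+C\ln(e/a)$.*

*(ii) Let $\hat v_0=a/\epsilon$ and $\hat v_{j+1}=a\hat v_j\phi(\hat v_j,Z'_{j+1})$, and let $\hat\tau$ be the first $j$ with $\hat v_j\le1$. Then $K(\epsilon)\le C\ln(e/a)(1+E\hat\tau)$. Moreover, $P(\hat\tau>n)\ge1/2$ for every integer $1\le n\le E\hat\tau/2$.*

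*Proof.* Chains driven by the same draws remain ordered. By (3), from any state the chain (2) stops or shrinks by a factor $a$ within $C\ln(e/a)$ steps on average. This gives (i).

For (ii), first run (2) until it has shrunk by $a$. For each step of $\hat v$, give (2) the same draw, followed by fresh draws until it has shrunk by a further factor $a$. After each such stage it lies below $\hat v$, which proves the first claim.

Since $\hat v_j\le\hat v_0$, monotonicity also gives $P(\hat\tau>kn)\le P(\hat\tau>n)^k$. Hence $E\hat\tau\le n/P(\hat\tau\le n)$, which proves the second claim. ∎

## IV. A Low Delay Transmission Policy

### A. The Layered Code

Fix an integer $L\ge2$. Let each packet consist of $L$ symbols from a binary extension field with at least $d$ elements. Position $l$ of the $d$ packets of a frame is called *lane* $l$.

For $l\ge2$ the sender keeps a margin that tracks the peak prediction error and then decays:

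$$B_{1,l}=B_{2,l}=-d,\qquad B_{j+2,l}=\max\{B_{j,l},Z_j\}-\gamma_l,\qquad \gamma_l=\frac d{\sqrt{lL}}. \tag{4}$$

With $k_0=\lceil\rho d\rceil$, the loads of the lanes in frame $j$ are

$$k_{j,1}=k_0,\qquad k_{j,l}=\min\big\{d,\ \max\{k_0,\ M_j+\lceil B_{j,l}\rceil\}\big\}\quad(l\ge2).$$

The sender holds a list of waiting source symbols in stream order. At the start of frame $j$ it proceeds as follows.

1. It adds to the list all newly arrived symbols, and all symbols returned by frame $j-2$.
2. It moves the oldest symbols on the list into lanes $1,2,\dots,L$ in turn, up to their loads, until the lanes are full or the list is empty.
3. For a lane holding $x_1,\dots,x_k$, oldest first, it sends the values of $x_1y^{k-1}+\dots+x_k$ at $d$ distinct field elements $y$, one per slot.

At the end of the frame, the oldest $(k-N_j)^+$ symbols of such a lane are *returned* and the others are *retired*. The sender learns which by the start of frame $j+2$, and the receiver can reproduce all of this bookkeeping.

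By polynomial interpolation, the retired symbols of a lane are determined by the received values and the returned symbols, which are older. By induction on age, **a prefix of the stream is decoded once all its symbols are retired**. The policy uses $L$, $\rho$ and the predictor, but not $F$.

### B. Relating Delay and Queue Occupancy

The symbols placed in frames $1,\dots,i$ form a prefix $\mathcal P_i$ of the stream. Let $T_i$ be the least $n\ge0$ such that $\mathcal P_i$ is wholly retired by the end of frame $i+n$.

**Lemma 2.** *The layered code satisfies $\lambda D\le\bar Q(3/L)+Cd+d\sup_iET_i$.*

*Proof.* Call a frame *full* if every lane receives its load. In a full frame, lane $l$ retires $N_j-(N_j-k_{j,l})^+$ symbols. The subtracted term is at most $d$ for $l=1$. For $l\ge2$ it is at most

$$(Z_j-B_{j,l})^+=B_{j+2,l}-B_{j,l}+\gamma_l .$$

The margins lie in $[-2d,d]$. Over $n$ consecutive full frames the total shortfall, in packets, is therefore at most

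$$6d+\frac{nd}L\Big(1+\sum_{l\le L}(lL)^{-1/2}\Big)\le6d+\frac{3nd}L .$$

Let $G_n$ be the number of arrived but unretired symbols at the end of frame $n$, divided by $L$. If frame $s$ is not full, every such symbol was placed in frame $s-1$ or $s$, or arrived during frame $s$. Thus $G_s\le3d$. Frame 1 is not full. Starting from the last frame that was not full gives, on every sample path,

$$G_n\le Q^{3/L}_{nd}+9d .$$

A symbol that has been placed but not decoded was first placed in a frame $i\le n$ with $i+T_i>n$. Hence

$$U_{nd}\le G_n+1+d\,\#\{i\le n:\ i+T_i>n\}.$$

Within a frame, $U$ rises and $Q$ falls by at most $d$. Averaging over time completes the proof. ∎

### C. Bounding the Number of Round Trips

Fix $i$ and write $\mathcal P=\mathcal P_i$. Measure sets of symbols in units of $dL$. Let $s_j$ be the unretired mass of $\mathcal P$ at the end of frame $j\ge i$. Let $r_j$ be its mass on the list after step 1 of frame $j>i$.

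We condition throughout on the arrivals, so that the contents of frame $j$ are determined by $\mathcal H_{j-2}$. Four facts will be used repeatedly.

**(a)** We have $s_j\le2$, $r_j\le s_{j-2}$ for $j\ge i+2$, and $s_{j-1}\le r_j+r_{j+1}$. For the first bound, note that a new symbol is placed only when all older unretired symbols lie in the current or the preceding frame.

**(b)** Frame $j$ carries mass at least $\min(r_j,\rho)$ of $\mathcal P$. Once $s_{j-2}\le\rho$, frame $j$ and all later frames carry all of the waiting mass of $\mathcal P$. From then on $r_{j+2}$ is exactly the mass of $\mathcal P$ returned by frame $j$, so odd and even frames evolve separately.

**(c)** If $\mathcal P$ occupies $h\ge2$ lanes of frame $j$, the first $h-1$ are filled by it. Hence $Lr_j\ge\rho$ and $h\le2Lr_j/\rho$.

**(d)** If $N_j\ge\rho d$, frame $j$ retires at least a fraction $\rho/2$ of the mass of $\mathcal P$ that it carries, and all of it if only lane 1 is occupied. Indeed, lane 1 is wholly retired and every full lane retires at least $k_0$ symbols. By (1), $P(N_j\ge\rho d\mid\mathcal H_{j-2})\ge\rho$.

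**Lemma 3.** *With $\kappa=\rho^3/16$, we have $Es_{i+n}\le Ce^{-2\kappa n}$ and $P(T_i>n)\le CLe^{-cn}$.*

*Proof.* By (a) and (b), frames $j$ and $j+1$ together carry mass at least $\min(s_{j-1},\rho)\ge\rho s_{j-1}/2$. By (d), $Es_{j+1}\le(1-\rho^3/4)Es_{j-1}$, which gives the first bound.

Once $s_j\le\rho/L$, the prefix occupies only lane 1. Each later frame then clears its parity class with conditional probability at least $\rho$. Markov's inequality at time $i+\lfloor n/2\rfloor$ gives the second bound. ∎

**Theorem 1.** *Under (1), the layered code satisfies $\lambda D\le\bar Q(3/L)+Cd\,\Gamma$, where we may take*

1. *$\Gamma=\ln(eL)$ on every path;*
2. *$\Gamma=1+\ln L/\ln(1/\delta)$, if $0<\delta\le1/2$ and $P(|Z_j|>\delta d\text{ or }N_j<\rho d)\le L^{-2}$ for all $j$;*
3. *$\Gamma=K_F(1/L)$ under Assumption 1.*

*Proof.* By Lemma 2 it suffices to show $ET_i\le C\Gamma$. Part 1 follows from Lemma 3. For the other parts we use the following form of (4), valid for $j\ge3$:

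$$B_{j,l}=\max_{1\le m<j/2}\,(Z_{j-2m}-m\gamma_l). \tag{5}$$

*Part 2.* By part 1 we may assume $\delta\le\rho^2/16$. Choose an integer $n_0\le C\ln(eL)$ with $E(T_i-n_0)^+\le1$. Except with probability $C/L$, every frame from $i-4L$ to $i+n_0$ has $|Z_j|\le\delta d$ and $N_j\ge\rho d$. The exceptional event contributes $O(1)$ to $E\min(T_i,n_0)$.

Outside it, consider frames $i<j\le i+n_0$. Since $\gamma_l\ge d/L$, the terms of (5) with $m>2L$ are at most $-d$. Each lane therefore returns at most $2\delta d$ symbols. By (a), (b) and (d), $s_j\le\rho$ after $C$ frames. From then on, (c) and (d) give $r_{j+2}\le(4\delta/\rho)r_j\le\sqrt\delta\,r_j$, and $r_{j+2}=0$ once $r_j\le\rho/L$. This proves part 2.

*Part 3.* We first show that the margins are usually nearly as cautious as those in (2). By (5) and the definition of $\beta$,

$$P\big(B_{j,l}>\beta(v)\big)\le\sum_{m\ge1}P\big(Z-\beta(v)>m\gamma_l\big)\le\frac{\Psi(\beta(v))}{\gamma_l}\le\frac{\sqrt{lL}}v. \tag{6}$$

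Call frame $j=i+n$ *good* if $e^{-\kappa n}\le(\rho/4)^5$, if $s_{j-2}\le e^{-\kappa n}$, and if

$$B_{j,l}\le\beta\big(L(l/L)^{1/4}\big)\quad\text{for every power of two }l\text{ with }2\le l\le4Le^{-\kappa n}/\rho .$$

Goodness is determined by $\mathcal H_{j-2}$. By (6), the condition for lane $l$ fails with probability at most $(l/L)^{1/4}$. Together with Lemma 3, this shows that frame $i+n$ is not good with probability at most $Ce^{-\kappa n/4}$. The expected number of frames that are not good is therefore at most $C$.

Call a good frame *active* if $\mathcal P$ occupies $h\ge2$ lanes in it. In an active frame put $v=Lr_j^{1/5}$, and let $l$ be the power of two in $[h,2h)$. By (c), $l/L\le4r_j/\rho$. Since $r_j\le(\rho/4)^5$, this gives $(l/L)^{1/4}\le r_j^{1/5}$. The margins increase with the lane index, so every occupied lane after the first has margin at most $\beta(v)$.

Also $v\ge\rho r_j^{-4/5}\ge1/\rho$. Since $EZ-\beta(v)\le\Psi(\beta(v))\le d/v$, we get $M_j+\beta(v)\ge\rho d$. Thus every occupied lane has load at most $M_j+\beta(v)$, and returns at most $(\beta(v)-Z_j)^+$ symbols. By (b) and (c),

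$$r_{j+2}\le\frac2\rho\,r_j\,\phi\big(Lr_j^{1/5},Z_j\big). \tag{7}$$

The recursion (7) is slower than (2), both in its constant and in its argument. We compensate by comparing it with several copies of (2) at once.

Fix a parity class. Put $\alpha=\kappa^{-1}\ln(2/\rho)$ and $J=\lceil5(1+\alpha)\rceil$. Start $J$ copies of (2) at $L$. In each active frame $j$ of the class, advance a largest copy by one step, using $Z_j$ as its draw. We claim that just before this step,

$$\text{the largest copy is at least }Lr_j^{1/5}. \tag{8}$$

Let $\Pi$ be the product of the current copies, each divided by $L$. Suppose that (8) held in all earlier active frames of the class, and let $j=i+n$. By (b), $r$ does not increase along the class after a good frame. Hence (7) and the monotonicity of $\phi$ give $r_j\le(2/\rho)^n\Pi$. Goodness gives $r_j\le e^{-\kappa n}$, so $(2/\rho)^n\le r_j^{-\alpha}$. Therefore $\Pi\ge r_j^{1+\alpha}$, and the largest copy is at least $L\Pi^{1/J}\ge Lr_j^{1/5}$. This proves (8).

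In particular, the advanced copy exceeds 1 and has not yet stopped. The draw $Z_j$ is independent of $\mathcal H_{j-2}$, which determines whether the frame is active and which copy is advanced. So the sum of the expected remaining lifetimes of the copies falls by one, in conditional mean, in each active frame. It starts at $JK(1/L)$ and is nonnegative. The class thus has at most $JK(1/L)$ active frames on average.

In any other good frame, either $r_j=0$ and the class is already clear, or $\mathcal P$ occupies only lane 1. By (d), the latter happens at most $1/\rho$ times per class on average. By (a), $T_i$ is at most the last $n$ with $r_{i+n}>0$, or is zero if there is none. That $n$ is at most twice the number of frames that are not good, active, or of the lane-1 type. Hence $ET_i\le C(1+K(1/L))\le CK(1/L)$. ∎

Parts 1 and 2 need no independence, and apply even to a fixed erasure sequence satisfying (1). Part 3 is finer. It benefits from any feature of $F$ that helps, such as an atom at the top of its support, although the code is never told about that feature.

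## V. Impact of Imperfect Prediction

We now show that no code does better. In this section $q=2^b$, and $\log$ and entropy are to base $q$. Expressions such as $P(V)$ denote a probability mass function evaluated at the realised value.

### A. Losing Packets From a Frame

The next lemma says that a frame which wastes little when $n'$ packets are received must leave old data unresolved when fewer are received. We work with pointwise quantities because the delivery times of a nonlinear code may depend on the payloads.

**Lemma 4.** *Let $V$ be finite-valued, and let $Y_1,\dots,Y_d$ take values in an alphabet of size $q\ge2$, with any joint law. For $S\subseteq\{1,\dots,d\}$ put*

$$R=-\log P(V),\qquad R(S)=-\log P(V\mid Y_S),\qquad w(S)=\log\big(q^{|S|}P(Y_S)\big).$$

*Let $S_n$ be an independent uniform $n$-subset, and let $w_n=Ew(S_n)\ge0$. For $0\le n<n'\le d$ and $r>0$, put $g_0=r(n'-n)/(6d)$. Then*

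$$P\big(R\ge r,\ R(S_n)<g_0\big)\le C_0\,(w_{n'}+1)/g_0,$$

*where $C_0$ is an absolute constant.*

*Proof.* We may assume $g_0\ge1$. Let $S'$ be a uniform $n'$-subset and $S$ a uniform $n$-subset of $S'$. Put $f=(n'-n)/n'$ and $g=fR/6$, so that $g\ge g_0$ when $R\ge r$. With $\Lambda(S)=\log(q^{|S|}P(Y_S\mid V))$, Bayes' rule gives

$$R(S)=R-\Lambda(S)+w(S)\ge0, \tag{9}$$

and likewise for $S'$.

For any set, $Eq^{-w}\le1$, so $P(w<-x)\le q^{-x}$ and $Ew^-\le2$. Except with probability $(w_{n'}+2)/g_0+2^{-g_0}$, we therefore have

$$w(S')\le g_0,\qquad w(S)\ge-g_0. \tag{10}$$

Now condition on $S'$ and on a value of $V$ with $R\ge r$. For $t\in S'$ let

$$\ell_t=\log\big(qP(Y_t\mid V,\ Y_u:u\in S',u<t)\big)\le1 .$$

These sum to $\Lambda(S')$. For fixed $S$, the mean of $q^{\Lambda(S)-\sum_{t\in S}\ell_t}$ is at most

$$\sum_{y_S}P(y_S\mid V)\sum_{y_{S'\setminus S}}\ \prod_{t\in S'\setminus S}P(y_t\mid V,\ y_u:u\in S',u<t)=1,$$

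where conditional laws on null events are chosen arbitrarily. So, except with probability $2^{-g_0}$,

$$\Lambda(S)\le\sum_{t\in S}\ell_t+g_0. \tag{11}$$

It remains to control this sum. For $x\ge0$ we have $x\ln^2x\le C(1+\ln^+x)(x\ln x-x+1)$ with an absolute constant. Indeed, the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Apply this with $x\le q$ equal to $q$ times the conditional probability of a letter, and average over the letters. Given the earlier $Y_u$, this yields $E\ell_t^2\le CE\ell_t$, with $C$ absolute.

Stop the partial sums of the $\ell_t$ when they first exceed $3R$. The stopped sum of squares has mean at most $C(3R+1)$. Since $q$ raised to minus the partial sum is a supermartingale, the probability of stopping and yet ending with $\Lambda(S')\le2R$ is at most $q^{-R}$.

Given the $\ell_t$, the sum over $S$ has mean $(1-f)\Lambda(S')$ and variance at most $f\sum_{t\in S'}\ell_t^2$. Chebyshev's inequality now gives

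$$P\Big(\Lambda(S')\le2R,\ \sum_{t\in S}\ell_t>(1-f)\Lambda(S')+g\Big)\le q^{-R}+\frac{CfR}{g^2}\le\frac C{g_0}. \tag{12}$$

Outside the exceptional events, (9) and (10) give $\Lambda(S')\le R+g\le2R$. Then (11) and (12) give

$$\Lambda(S)\le(1-f)(R+g)+2g\le R-3g .$$

By (9) and (10) again, $R(S)\ge2g\ge g_0$. ∎

### B. A Lower Bound for All Codes

**Theorem 2.** *Under (1) and Assumption 2, every code, for every packet length, satisfies*

$$\lambda D\ge\bar Q(0)-1\qquad\text{and}\qquad D\ge c\,dK_F(\epsilon)-Cd .$$

*Proof.* Assume $D<\infty$. Let $\omega$ comprise all arrival times, erasures and shared randomness. Let $\mathbf Y_j$ be the packets received in frame $j$, and $\mathbf Y^j=(\mathbf Y_1,\dots,\mathbf Y_j)$.

*Step 1: queueing.* Given $\omega$, there is an interval ending at $t$ in which arrivals exceed the number $N$ of receptions by $Q^0_t$. Given the older payloads, the first $N+x$ packets arriving in that interval are delivered by time $t$ with probability at most $q^{-x}$. Hence $EU_t\ge EQ_t^0-1$, which is the first claim.

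Let $A$ be the number of arrivals in the $n$ frames ending at $t$. By Jensen's inequality,

$$EQ_t^0\ge E(A-\theta nd)^+\ge c\sqrt{nd}-\epsilon nd .$$

Take $n=\lfloor c^2/(4\epsilon^2d)\rfloor$. If this is zero, then $1/\epsilon\le Cd$. In either case,

$$1/\epsilon\le C(D+d). \tag{13}$$

*Step 2: the waste budget.* Put $W_j=N_j+\log P(\mathbf Y_j\mid\mathbf Y^{j-1},\omega)$, so that $EW_j\ge0$. The undelivered payloads account for all remaining uncertainty, so $H(\mathbf Y^n\mid\omega)\ge\lambda nd-EU_{nd}$. Since $\sum_{t\le T}U_t\ge U_T^2/2$, we have $EU_T=o(T)$. Thus

$$\limsup_n\frac1n\sum_{j\le n}EW_j\le\epsilon d. \tag{14}$$

*Step 3: old data shrinks no faster than the chain.* Put

$$\epsilon'=\max(\epsilon,1/d),\qquad \Delta=240C_0,\qquad a=\min\{1/12,\ \rho/(6\Delta)\}.$$

Fix a frame $i$, and let $V$ consist of all payloads that have arrived by its $\lfloor d/2\rfloor$-th slot. Let

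$$R_j=-\log P(V\mid\mathbf Y^{i+j-1},\omega).$$

Run the chain $\hat v$ of Lemma 1 from $a/\epsilon'$, using the actual errors $Z_i,Z_{i+1},\dots$ as draws. Set

$$\underline R_j=\Delta2^j\epsilon'd\,\hat v_j .$$

We show that, with high probability, $R_j\ge\underline R_j$ until the chain stops.

Initially, $R_0$ is at least the number of arrivals in the first $\lfloor d/2\rfloor$ slots of frame $i$, while $\underline R_0\le\rho d/6$. So $R_0\ge\underline R_0$ with probability at least $9/10$, provided that $d$ exceeds a constant $d_0$.

Say that step $j$ *fails* if $j+1<\hat\tau$ and $R_j\ge\underline R_j$, but $R_{j+1}<\underline R_{j+1}$. Condition on the arrivals, the shared randomness, $\mathcal H_{i+j-1}$ and $\mathbf Y^{i+j-1}$. The $d$ packets of frame $i+j$ are then fixed functions of the payloads, so Lemma 4 applies to them.

Write $M=M_{i+j}$, $v=\hat v_j$ and $\beta=\beta(v)$. By Assumption 2, the conditional mean of $W_{i+j}$ is $\bar w=\sum_zF(z)w_{M+z}$. By the minimality of $\beta$,

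$$\sum_{z\ge\beta}F(z)(z-\beta+1)=\Psi(\beta-1)>d/v .$$

Hence some $z'\ge\beta$ in the support of $F$ satisfies

$$w_{M+z'}\le\frac{\bar wv}d\,(z'-\beta+1). \tag{15}$$

Condition also on $Z_{i+j}=z$. Failure requires $v\phi(v,z)>1$, and in particular $z<\beta$. Then $z'-z$ is at least $z'-\beta+1$ and at least $d\phi(v,z)$. Apply Lemma 4 with $n=M+z$, $n'=M+z'$ and $r=\underline R_j$. Since $a\le1/12$, we have $g_0\ge\underline R_j\phi(v,z)/6\ge\underline R_{j+1}$. By (15), the conditional failure probability is at most

$$6C_0\Big(\frac{\bar wv}{\underline R_j}+\frac1{\underline R_j\,\phi(v,z)}\Big)\le\frac{6C_0}{\Delta2^j}\Big(\frac{\bar w}{\epsilon'd}+1\Big).$$

Average over $i$ and use (14). For any fixed $n$, the limiting average probability that one of the first $n$ steps fails is at most $24C_0/\Delta=1/10$.

*Step 4: delay.* Suppose that $n\ge1$ and $P(\hat\tau>n)\ge1/2$. Then $R_n>0$ with limiting average probability at least $3/10$. On this event $V$ is not wholly delivered by the end of frame $i+n-1$, so no later packet is delivered either.

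Throughout the last quarter of that frame, $U_t$ then includes the arrivals from at least $nd/5$ slots. For $d\ge d_0$ these number at least $\rho nd/10$ with probability at least $9/10$. We conclude that

$$d\ge d_0,\quad n\ge1,\quad P(\hat\tau>n)\ge\tfrac12\qquad\Longrightarrow\qquad D\ge c\,nd. \tag{16}$$

Lemma 1(ii) now gives $dK(\epsilon')\le C(D+d)$. This also holds for $d<d_0$, since then $K(\epsilon')\le C$. Finally, Lemma 1(i) gives $dK(\epsilon)\le dK(\epsilon')+Cd+C/\epsilon$, and (13) completes the proof. ∎

### C. The Rate–Delay Trade-off

**Theorem 3.** *Under (1) and Assumption 2, for every $F$, every $d\ge2$ and every $\epsilon>0$,*

$$c\,\big[\bar Q(0)+dK_F(\epsilon)\big]\le D^*+d\le C\,\big[\bar Q(\epsilon/2)+dK_F(\epsilon)\big].$$

*The layered code attains the upper bound with $L=\lceil6/\epsilon\rceil$ and $b=L\lceil\log_2d\rceil$. If the counts $N_i$ are i.i.d., then*

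$$D^*+d\asymp\frac{1+\operatorname{Var}(N_1)/d}{\epsilon}+dK_F(\epsilon). \tag{17}$$

*Proof.* The first claim follows from Theorems 1 and 2 and Lemma 1(i), since $3/L\le\epsilon/2$ and $1/L\ge\epsilon/7$.

For (17), $Q^\eta$ stays within $O(d)$ of the frame-level recursion $G'=[G+\xi]^+$, where $\xi$ is the number of arrivals in a frame plus $\eta d-N_i$. We square this recursion in stationarity, as in Kingman's bound [13]. The idle term $I=[G+\xi]^-$ satisfies $I\le d$ and $EI=(\epsilon-\eta)d$. For $0\le\eta<\epsilon$ this gives

$$\bar Q(\eta)=\frac{\operatorname{Var}(N_1)+\lambda(1-\lambda)d}{2(\epsilon-\eta)d}+O(d).\qquad∎$$

## VI. Performance Evaluation

### A. Memoryless Paths

**Corollary 1.** *Let erasures be i.i.d. with probability $p\in[\rho,1-2\rho]$. Then $D^*\le C(d+1/\epsilon)$. If $\epsilon\le c/\sqrt d$, then $D^*\asymp d+1/\epsilon$.*

*Proof.* Take $M_i=0$. For $v\le d$, Hoeffding's inequality gives $\beta(v)\le\theta d+\sqrt{d\ln d}+1$. So $E\phi\le C\sqrt{(\ln d)/d}$ and $K(1/d)\le C$. Lemma 1(i) and (17) give the upper bound.

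Here $\bar Q(0)=\lambda p/\epsilon$, so $D^*\ge c/\epsilon$ for small $\epsilon$. It remains to show $D^*\ge cd$ for large $d$. The central limit theorem gives $\Psi(\lceil\theta d+2\sqrt d\rceil)\ge c\sqrt d$. Hence, if $\epsilon'\sqrt d$ is small enough, $\beta(a/\epsilon')\ge\theta d+2\sqrt d$. With probability at least $3/4$ we have $N_i\le\theta d+\sqrt d$, and then $\hat v_1\ge a^2/(\epsilon'\sqrt d)>1$. Now apply (16) with $n=1$. ∎

### B. Comparison With Scheduling a Streaming Code

In the model of [1], each slot carries an information packet ($S_t=1$), a combination of all earlier information packets, or nothing. A receiver queue $Q^r$ counts unrepaired losses, and packets are delivered only when it is empty.

**Proposition 1.** *On the path of Corollary 1, with $\epsilon\ge1/d$, every scheduler in that model has*

$$D\ge\frac{c\sqrt d}{\epsilon\sqrt{\ln d}}-Cd .$$

*Proof.* We may assume that $d$ is large and $D$ is finite. Filling idle slots with coded packets can only lower $Q^r$, so let

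$$Q^r_{t+1}=[Q^r_t+S_t-(1-X_t)]^+ .$$

Call a reception *wasted* when the truncation at zero is active. By flow balance, the mean rate of waste is at most $\epsilon$.

Take two consecutive blocks of $h=\lfloor d/2\rfloor$ slots. Condition on the arrivals, the scheduler's randomness and all earlier erasures. This fixes every $S_t$ in the two blocks. Let $\Theta$ be the largest partial sum of $1-X_t-S_t$ that starts with the first block and ends in the second, minus the initial queue. A delivery in the second block requires $\Theta\ge0$, and the waste in the two blocks is at least $\Theta^+$.

Now $\Theta$ is a Binomial$(h,\theta)$ variable plus an independent integer variable. Up to $\theta h+2\sqrt{d\ln d}$, successive binomial probabilities have ratio at least $1-C\sqrt{(\ln d)/d}$. A shift by $\lceil\sqrt{d/\ln d}\,\rceil$ therefore loses only a constant factor, apart from a tail of mass at most $d^{-2}$. Hence

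$$E\Theta^+\ge c\sqrt{d/\ln d}\,\big(P(\Theta\ge0)-d^{-2}\big).$$

The mean fraction of blocks containing a delivery is thus at most $\pi=C\epsilon\sqrt{d\ln d}$. On average, a run of $\lfloor1/(2\pi)\rfloor$ blocks contains no delivery with probability at least $1/2$. Counting the arrivals in such a run gives $D\ge cd/\pi-Cd$. ∎

At $\epsilon=1/d$ this is $\Omega(d^{3/2}/\sqrt{\ln d})$, while the layered code has delay $O(d)$. Most of the delay there comes from the restricted choice of packets, and no improvement in scheduling can remove it.

### C. Each Round Trip Buys a Factor of the Prediction Error

Let $d$ be even, let $\delta\le1/8$, and let $m=\delta d$ be a positive integer. Take the $Z_i$ i.i.d. uniform on $\{-m,\dots,m\}$, with $Z_0=Z_{-1}=0$. Put

$$N_i=d/2+Z_i-Z_{i-2},$$

with losses uniformly placed. This path makes up each shortfall two frames later. Assumption 2 holds with $M_i=d/2-Z_{i-2}$, and we may take $\rho=1/8$.

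**Corollary 2.** *On this path, for $1/d\le\epsilon\le1/4$,*

$$D^*+d\asymp d\Big(1+\frac{\ln(1/\epsilon)}{\ln(1/\delta)}\Big).$$

*Proof.* The receptions in any interval are within $O(d)$ of half its length. So $\bar Q(\epsilon/2)\le C(d+1/\epsilon)\le Cd$, and we need only estimate $K$. The upper bound follows from $\phi\le2\delta$.

For the lower bound we may assume that $\epsilon$ is small and $\delta\ge\epsilon^{1/4}$, since $K\ge1$. We have $\Psi(m-k)\ge k^2/(6m)$ for $0\le k\le2m$. Hence $\beta(v)\ge m(1-3\epsilon^{1/8})$ whenever $v\ge\epsilon^{-1/2}$.

Put $u=(m-Z)/(2m)$. For such $v$, except with probability $O(\epsilon^{1/8})$, we have $u>0$ and $\phi(v,Z)\ge\delta u$. Also $E[\ln(1/u);u>0]\le C$. By Markov's inequality, with probability at least $1/2$ the chain stays above $\epsilon^{-1/2}$ for $\lfloor c\ln(1/\epsilon)/\ln(1/\delta)\rfloor$ steps. ∎

### D. Mean-Square Error Is Not Enough

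Let $d$ be a power of two and let $\epsilon\ge1/d$ be small. Put $\mu_j=2^{-4^j}$, and let $n$ be the largest index with $\mu_n\ge\epsilon^{1/4}$. Take i.i.d. frames with $N_i=d/2+Z_i$ and uniformly placed losses. Let $Z=\mu_jd$ with probability $\epsilon/(j\mu_j)^2$ for $1\le j\le n$, and $Z=0$ otherwise. Then $\operatorname{Var}Z\asymp\epsilon d^2$, so the queueing term in (17) is $O(d)$.

If $\epsilon v\ge\sqrt{\mu_j}$, then $v\Psi(\mu_jd/2)\ge d/(2j^2\sqrt{\mu_j})>d$, so $\beta(v)>\mu_jd/2$. A draw $Z=0$ then leaves $\epsilon v\ge\mu_j^{3/2}/2\ge\sqrt{\mu_{j+1}}$. After $n$ such draws we still have $\epsilon v\ge\sqrt\epsilon>\epsilon$. Since $P(Z\ne0)\le2\sqrt\epsilon$, it follows that

$$K(\epsilon)\ge n(1-2n\sqrt\epsilon)\ge c\ln\ln(1/\epsilon).$$

Uniform errors with the same order of variance have $\phi\le C\sqrt\epsilon$, and hence $K\le C$. What distinguishes the two laws is the chance of unexpectedly *good* frames, because those are the frames in which protection is wasted.

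## VII. Generalising to Multiple Paths

Suppose that a flow uses $m$ paths with equal forward delay. Each carries one packet per slot and has feedback delay at most $d$. At most $m$ packets arrive per slot, independently of the losses.

Number the $m$ transmissions of each slot consecutively. This gives a single path with frames of $md$ packets, on which the outcome of frame $i-2$ is known when frame $i$ begins. The proof of Theorem 1 uses nothing further about the feedback. It also never uses the Bernoulli law of the arrivals, or the positions of the losses within a frame.

Theorem 1 therefore holds with $md$ in place of $d$, with time counted in transmissions and with $N_i$ the total received over all paths. The paths may have different loss rates and may be correlated with one another. Only the total needs to be predicted. We claim the matching lower bound only when the combined path satisfies Assumption 2 and the arrival model of Section III.

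## VIII. Conclusions

For i.i.d. prediction errors and uniformly placed losses, the least in-order delay is governed by two terms. One is the queue that would form even with instantaneous feedback. The other is the absorption time of the chain (2), counted in round trips. This makes precise the suggestion in [1] that prediction errors drive the rate–delay trade-off, and shows that it holds against every code. With long packets, a single layered code attains the optimal order without knowing the error law.

The leading constants remain open, as does a matching lower bound for general dependent errors.
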